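# A Constant-Congestion Redistribution Lemma for Mixed Cable Sizes in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected capacitated network with a root $r$. Each demand $v$ has a size $U_v$ and holds a weight $w(v)\in[0,U_v]$. A *redistribution* is a random (divisible) flow that leaves $v$ with weight $U_v$ with probability $w(v)/U_v$, and with nothing otherwise, the root making up the balance. The Redistribution Lemma of buy-at-bulk network design provides one when the network is a tree and all sizes equal its edge capacity. We assume only that each demand, taken alone, could send $U_v$ units to the root. If the sizes are powers of two, we prove that a redistribution of congestion at most 26 exists, however many sizes there are. For arbitrary rational sizes, using the recent strong thin tree theorem, we sample one of constant congestion in expected polynomial time. Treating $K$ sizes separately can cost $K/4$, and congestion 1 is not always possible, even with one size.

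## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with capacities $c_e>0$, a root $r$, and a set $D\subseteq V\setminus\{r\}$ of *demands*. Demand $v$ has a *size* $U_v>0$, the capacity of the cable it is meant to fill, and it holds a weight $w(v)\in[0,U_v]$. A *redistribution* is a random flow after which every demand holds a weight $w'(v)\in\{0,U_v\}$, with

$$\mathbf{Pr}[\,w'(v)=U_v\,]=w(v)/U_v .$$

The root supplies or absorbs the balance, and all other vertices conserve flow. Flow may be divided among several paths. The *congestion* is the largest ratio of flow to capacity, over all edges and all outcomes.

Redistribution is the aggregation step in the single-sink buy-at-bulk algorithm of Gupta, Kumar and Roughgarden [6]. Their Redistribution Lemma gives congestion 1 on a tree whose edges all have capacity $U$, when every size is $U$. Jothi and Raghavachari [9] developed a variant for indivisible weights that are powers of two. Both papers work with $K$ cable types, and buy a new tree for each type.

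We ask whether one network can serve all the sizes at once. There is an obvious necessary condition. If only $v$ has positive weight, and that weight is tiny, then $v$ must sometimes draw almost $U_v$ from the root. So we assume throughout that

$$c(\delta(S))\ge U_v\qquad\text{for all } S\subseteq V\setminus\{r\}\text{ and } v\in S\cap D, \tag{1}$$

where $\delta(S)$ is the set of edges leaving $S$. This says only that each demand can be served when it has the network to itself.

For one size, the problem is close to that of orienting a graph with prescribed out-degrees modulo $q$. Lovász, Thomassen, Wu and Zhang [12] showed that edge-connectivity about $3q$ suffices for this, and Hasanvand [7] added bounds on the out-degrees. Recently, Jafari [8] showed that $q$ edge-disjoint spanning trees suffice. The strong thin tree theorem [13] handles sizes within a factor of two of each other. Applied one size at a time, these results give congestion $O(K)$ for $K$ sizes. The same loss appears in the tree heuristic of Goemans and Bertsimas [5] for survivable networks. Replacing $G$ by a tree that approximates all its cuts [14] gives a bound polylogarithmic in $|V|$. We know of no earlier bound independent of both $K$ and $|V|$.

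In this paper we show that (1) is sufficient up to an absolute constant. For sizes that are powers of two, as in [6] and in the indivisible algorithm of [9], congestion 26 is enough (Theorem 1). This existence result does not use thin trees. With [13], we obtain constant congestion for arbitrary rational sizes, in expected polynomial time (Theorem 2). In particular, demands that can be routed to the root one at a time can be given signs so that their signed total across *every* cut is at most a constant times the capacity of the cut. These results concern the redistribution step itself, and we claim no new approximation ratio for buy-at-bulk.

The main idea is to round large demands first, and to let smaller demands, which are still fractional, absorb part of the error. We prove that whenever the sizes compete for edges, the smaller demands can absorb enough to make up for it (Lemma 4).

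## 2 Preliminaries

All input numbers are rational. A flow assigns a real number to each edge, relative to a fixed orientation. Given $X\subseteq D$ and weights $h_v\in[0,U_v]$ for $v\in X$, a *rounding of $X$* is a flow whose net outflow is $h_v$ or $h_v-U_v$ at each $v\in X$, and zero at every other non-root vertex.

Let $D_i=\{v\in D: 2^i\le U_v<2^{i+1}\}$ and $T_i=\bigcup_{j\ge i}D_j$. The integers $i$ with $D_i\ne\emptyset$ are the *levels*. We use three known results.

**Splitting off [10].** In an Eulerian multigraph, the edges at a vertex $s$ can be paired, and each pair $xs,sy$ replaced by $xy$, without changing the edge-connectivity between any two other vertices. This takes polynomial time even when multiplicities are written in binary [4].

**Prescribed resistances [2].** Let $z>0$ be a vector on the edges of a connected $N$-vertex graph. Suppose its total is $N-1$, and its total inside $S$ is less than $|S|-1$ whenever $1<|S|<N$. Then there are weights $\lambda_e>0$ such that a spanning tree chosen with probability proportional to the product of its weights contains $e$ with probability $z_e$. By Kirchhoff's formula, $z_e=\lambda_eR_e$, where $R_e$ is the effective resistance between the ends of $e$ under conductances $\lambda$.

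**Strong thin trees [13].** There is an absolute integer constant $\theta$ such that every $k$-edge-connected loopless multigraph has a spanning tree containing at most a $\theta/k$ fraction of each cut. The tree can be found in polynomial time, even when multiplicities are written in binary.

The next three lemmas deal with a single level. They adapt known results, and we prove them in the form we need. In all three, $H$ is a network and $X$ is a nonempty set of demands such that every cut separating a vertex of $X$ from $r$ has capacity at least $U$.

**Lemma 1.** *One can construct in polynomial time a network $H'$ on $X\cup\{r\}$ in which every cut has capacity at least $U$ and every vertex has incident capacity exactly $U$. Every flow in $H'$ yields a flow in $H$ with no larger congestion, the same net outflows on $X\cup\{r\}$, and zero net outflow elsewhere.*

*Proof.* Attach a new leaf to each vertex of $X\cup\{r\}$ by an edge of capacity $U$. Any two of these leaves have connectivity $U$. Scale the capacities to even integers and split off all the old vertices, discarding loops. Connectivities between the leaves are preserved, and their degrees do not increase. Undo the scaling and name each leaf after its original vertex. The resulting edges represent walks that together fit within the capacities of $H$. ∎

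The following lemma is essentially a continuous form of Jafari's theorem [8], combined with splitting off as in [7].

**Lemma 2.** *If $U_v=U$ for all $v\in X$, then for any weights $h$ there is a rounding of $X$ in $H$ of congestion at most 1.*

*Proof.* Work in $H'$, scaled so that $U=1$, and let $N=|X|+1$. The total capacity is $N/2$. The capacity inside a nonempty proper subset $S$ is $(|S|-c(\delta(S)))/2\le(|S|-1)/2$. Hence there are conductances with $\lambda_eR_e=2(1-1/N)c_e$. Let $L^+$ be the pseudoinverse of their Laplacian.

Consider the vectors $b$ on $X\cup\{r\}$ that sum to zero and satisfy $b_v\equiv h_v\pmod 1$ on $X$. They form a translate of a lattice. Choose one minimizing $b^{\mathsf T}L^+b$, and let $p=L^+b$. For an edge $e=uv$, adding $\pm(\mathbf 1_u-\mathbf 1_v)$ to $b$ changes the objective by $R_e\pm2(p_u-p_v)$. So $|p_u-p_v|\le R_e/2$.

The electrical flow $\lambda_e(p_u-p_v)$ has net outflows $b$, and its absolute value on $e$ is at most $\lambda_eR_e/2<c_e$. Every vertex has incident capacity 1, so $|b_v|<1$. The integer $h_v-b_v$ is therefore 0 or 1. ∎

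**Lemma 3.** *If $U_v<2U$ for all $v\in X$, then for any weights $h$ a rounding of $X$ in $H$ of congestion at most $2\theta$ can be found in polynomial time.*

*Proof.* Take a spanning tree of $H'$ with at most $\theta\,c(\delta(S))/U$ edges in each cut $\delta(S)$. As in [6], visit $X$ in depth-first order from $r$. Set $b_v=h_v$ if this keeps the running sum of $b$ at most $U$, and set $b_v=h_v-U_v$ otherwise. The running sum stays in $[-U,U]$.

Each subtree is an interval of the order, so $b$ can be routed on the tree with at most $2U$ on each edge. Thus $|b(S)|\le2\theta\,c(\delta(S))$ for every $S\subseteq X$. The max-flow min-cut theorem gives the required flow. ∎

## 3 The Algorithms

We first divide the network among the levels. We then use this division to construct a redistribution in Section 3.2. Section 3.3 gives two lower bounds.

### 3.1 The Sharing Problem

Level $i$ will receive a capacity $c^i_e\ge0$ on each edge $e$. It will also receive an *allowance* $a^i_u\ge0$ at each smaller demand $u\in D\setminus T_i$, which limits how much it may disturb the weight of $u$. We set $a^i_u=0$ at all other vertices.

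Let $G_i$ be the network with capacities $c^i$, together with a *virtual edge* $ur$ of capacity $a^i_u$ for each $u\in D\setminus T_i$.

**Lemma 4 (Sharing Lemma).** *Let $0<\alpha\le1/2$ and $A\ge4+4\ln(1+4/\alpha)$ be rational. One can find in polynomial time capacities and allowances such that*

$$\sum_i c^i_e\le A\,c_e\quad(e\in E),\qquad \sum_i a^i_u\le\alpha U_u\quad(u\in D), \tag{2}$$

*and, for every level $i$ and every $S\subseteq V\setminus\{r\}$ that meets $T_i$,*

$$c^i(\delta(S))+\sum_{u\in S}a^i_u\ \ge\ 2^i. \tag{3}$$

*Proof.* Conditions (3) can be expressed by flows, so this is a linear program of polynomial size. We need only prove that it is feasible.

Give each edge a length $\ell_e\ge0$ and each demand a price $\pi_u\ge0$. Let $\mathrm{OPT}_i$ be the minimum of $\sum_e\ell_ec^i_e+\sum_u\pi_ua^i_u$ subject to (3) for level $i$. Put

$$B=\sum_ec_e\ell_e,\qquad P=\sum_uU_u\pi_u .$$

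By linear programming duality, it suffices to show that for all $\ell$ and $\pi$,

$$\sum_i\mathrm{OPT}_i\le AB+\alpha P. \tag{4}$$

A violation of (4) survives a small increase of the lengths, so we may assume that all lengths are positive. Regard each edge $e$ as a segment of length $\ell_e$, and let $d$ be the shortest-path distance between points of these segments. Let $\mu$ be the measure with density $c_e$ along $e$. Its total mass is $B$.

*A tree for each level.* Form the complete graph on $T_i\cup\{r\}$. Give a pair of demands $v,v'$ the cost $d(v,v')$, and give the pair $v,r$ the cost

$$\min\Big\{d(v,r),\ \min_{u\in D\setminus T_i}\big(d(v,u)+\pi_u\big)\Big\}.$$

Each pair represents a path, possibly ending in a virtual edge. Placing capacity $2^i$ along the paths of a minimum spanning tree satisfies (3).

For $t>0$, keep only the pairs of cost at most $t$. Call the components not containing $r$ the *clusters* of level $i$ at time $t$, and let $n_i(t)$ be their number. A minimum spanning tree has exactly $n_i(t)$ edges of cost greater than $t$, so

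$$\mathrm{OPT}_i\le2^i\int_0^\infty n_i(t)\,dt .$$

Every cluster $Q$ of level $i$ satisfies $d(Q,T_i\setminus Q)>t$. It also satisfies

$$d(Q,r)>t,\qquad d(Q,u)+\pi_u>t\quad\text{for all }u\in D\setminus Q. \tag{5}$$

*Islands.* Fix $t$. Let $Q$ and $Q'$ be clusters of levels $i\le j$. The set $Q'$ lies in $T_i$ and is connected by steps of length at most $t$. Hence either $Q'\subseteq Q$ or $d(Q,Q')>t$.

Call a cluster $Q$ of level $i$ an *island* if it contains no cluster of a higher level, and put $m(Q)=2^i$. Distinct islands are more than $t$ apart. Every cluster contains an island of the same or a higher level, and an island of level $j$ lies in at most one cluster of each level $i\le j$. Since $\sum_{i\le j}2^i\le2\cdot2^j$,

$$\sum_i\mathrm{OPT}_i\le2\int_0^\infty\sum_{Q\text{ island at time }t}m(Q)\,dt. \tag{6}$$

For an island $Q$, let $N(Q)$ be the set of points within distance $t/2$ of $Q$. These sets are pairwise disjoint and avoid $r$. By (5),

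$$d(x,u)+\pi_u>t/2\qquad\text{for all }x\in N(Q),\ u\in D\setminus Q. \tag{7}$$

Define, independently of $t$,

$$\varphi(x)=\min_{u\in D}\big(d(x,u)+\pi_u\big).$$

Along each edge, $\varphi$ is piecewise linear with slopes $\pm1$. Let $v_Q$ be a demand of least price in $Q$, and note that $U_{v_Q}\ge m(Q)$. Put $\Lambda=2/\alpha$. We bound the integral in (6) separately for three kinds of islands.

*(i) Islands with $\pi_{v_Q}\le t/2$.* Let $\varphi_Q(x)=\min_{v\in Q}(d(x,v)+\pi_v)$, and let $S$ be the set of vertices with $\varphi_Q\le t/2$. Then $v_Q\in S$ and $r\notin S$, so $c(\delta(S))\ge m(Q)$ by (1).

Each edge of $\delta(S)$ contains a point $x$ with $\varphi_Q(x)=t/2$. This point lies in $N(Q)$, so (7) gives $\varphi(x)=t/2$. Different islands give different points. The sum of $m(Q)$ over these islands is thus at most

$$\sum_ec_e\cdot\big|\{x\in e:\varphi(x)=t/2\}\big| .$$

The integral of this expression over $t$ is $2B$.

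*(ii) Islands with $t/2<\pi_{v_Q}<\Lambda t$.* For each $s<t/2$, the vertices within distance $s$ of $v_Q$ define a cut of capacity at least $m(Q)$. Each edge of that cut contains a point at distance exactly $s$ from $v_Q$. Integrating over $s$, the ball of radius $t/2$ about $v_Q$ has measure at least $m(Q)t/2$.

These balls are disjoint. On each of them $\varphi>t/2$, by (7) and because every price in $Q$ exceeds $t/2$. Also $\varphi\le t/2+\pi_{v_Q}<(\Lambda+\frac12)t$. The sum of $m(Q)$ over these islands is thus at most

$$\frac2t\,\mu\{x:\ t/2<\varphi(x)<(\Lambda+\tfrac12)t\}.$$

A fixed point $x$ is counted only when $\varphi(x)/(\Lambda+\frac12)<t<2\varphi(x)$. So the integral over $t$ is at most $2\ln(2\Lambda+1)\,B$.

*(iii) Islands with $\pi_{v_Q}\ge\Lambda t$.* The sum of $m(Q)$ over these islands is at most $\sum_{v:\,\pi_v\ge\Lambda t}U_v$. Its integral over $t$ is $P/\Lambda$.

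Substituting the three bounds in (6) gives

$$\sum_i\mathrm{OPT}_i\le\big(4+4\ln(2\Lambda+1)\big)B+\frac2\Lambda P\le AB+\alpha P .$$

This is (4). ∎

### 3.2 The Redistribution Problem

Let $\beta$ be the congestion with which we round one level. When all sizes are powers of two, Lemma 2 gives $\beta=1$. In general, Lemma 3 gives $\beta=2\theta$. Fix a rational constant $A\ge4+4\ln(1+8\beta)$.

We start with demands that are exactly half full, since these can absorb errors of either sign. The procedure below keeps a current weight $h_v$ at every demand.

**B1.** Apply Lemma 4 with $\alpha=1/(2\beta)$, and set $h_v=U_v/2$ for all $v\in D$. Perform B2 and B3 for each level $i$, from the highest to the lowest.

**B2.** Find a rounding of $D_i$, with its current weights, of congestion at most $\beta$ in $G_i$.

**B3.** Send this flow on the real edges only, and update the weights. Thus the signed amount on a virtual edge from $u$ to $r$ is added to $h_u$.

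**Lemma 5.** *For every $D'\subseteq D$ there are signs $\sigma_v\in\{-1,1\}$ and a flow in $G$ of congestion at most $\beta A$ whose net outflow is $\sigma_vU_v/2$ at each $v\in D'$, and zero at every other non-root vertex.*

*Proof.* Condition (1) holds for $D'$, so we may run the procedure with $D'$ in place of $D$. Before its own level is reached, the weight of a demand $u$ changes by at most

$$\beta\sum_ia^i_u\le U_u/2 .$$

It therefore stays in $[0,U_u]$. Together with (3), this shows that Lemma 2 or Lemma 3 applies in B2, with $U=2^i$.

After its level is processed, a demand $v$ holds $0$ or $U_v$. It has no virtual edge at any later level, so its weight does not change again. Finally, the total flow on a real edge $e$ is at most $\beta\sum_ic^i_e\le\beta Ac_e$. ∎

We pass to arbitrary weights by rounding one binary digit at a time, as in Lovász, Spencer and Vesztergombi [11]. A random sign at each digit preserves expectations, as in Doerr [3]. Let $y_v=w(v)/U_v$, and let $k$ be the least integer with $2^k\ge3|D|$.

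**R1.** Round each $y_v$ at random to an adjacent multiple of $2^{-k}$, preserving its expectation. Route the resulting change of weight between $v$ and $r$.

**R2.** For $j=k,k-1,\dots,1$, let $D'$ be the set of demands for which $y_v$ is an odd multiple of $2^{-j}$. Apply Lemma 5 to $D'$, and choose a uniform random sign $\xi$. Send $\xi\,2^{1-j}$ times the flow of the lemma. This replaces $y_v$ by $y_v-\xi\sigma_v2^{-j}$ for each $v\in D'$.

**Lemma 6.** *Steps R1 and R2 produce a redistribution of congestion at most $2\beta A+1/3$.*

*Proof.* Demand $v$ always holds the weight $y_vU_v$. After iteration $j$, every $y_v$ is a multiple of $2^{1-j}$ in $[0,1]$, so it ends at 0 or 1. Each step preserves its conditional expectation. This gives the required probabilities.

By (1), the change at one demand in R1 can be routed with congestion $2^{-k}$. So R1 contributes at most $1/3$. Step R2 contributes at most $\sum_{j\ge1}2^{1-j}\beta A=2\beta A$. ∎

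**Theorem 1.** *If (1) holds and all sizes are powers of two, then for all weights $w(v)\in[0,U_v]$ there is a redistribution of congestion at most 26.*

*Proof.* Take $\beta=1$ and $A=12.8>4+4\ln9$ in Lemma 6. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for arbitrary rational sizes satisfying (1) and all weights $w(v)\in[0,U_v]$, a redistribution of congestion at most $C$ can be sampled in expected polynomial time.*

*Proof.* Take $\beta=2\theta$ in Lemma 6. Each of the $k$ iterations solves one linear program and applies Lemma 3 at most $|D|$ times. Within an iteration, flow integrality lets us keep all weights and flows over one common denominator, so the numbers have polynomial length. ∎

As a consequence, a fractional selection of demands can be replaced by a selection of whole demands, with no assumption that edges are wider than demands.

**Corollary 1.** *Suppose that each amount $d_v$ can be sent from $v$ to $r$ alone within the capacities, and that the amounts $y_vd_v$, with $y_v\in[0,1]$, can be sent together. Then there is a random set, containing each $v$ with probability $y_v$, whose members can always send their full amounts together by a divisible flow of congestion at most 54.*

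*Proof.* Let $U_v$ be $d_v$ rounded down to a power of two, and let $w(v)=y_vU_v$. Take a flow of congestion at most 1 that sends $w$ to $r$, and subtract the flow of Theorem 1. The result sends $w'$ to $r$ with congestion at most 27. Select the demands with $w'(v)=U_v$, and use $d_v<2U_v$. ∎

### 3.3 Two Lower Bounds

We first show that the sizes cannot be given separate shares of the network without allowances.

**Proposition 1.** *For every $K$ there is an instance satisfying (1), with unit capacities, sizes $1,2,\dots,2^{K-1}$ and weights $U_v/2$, with the following property. If $f^i$ is any rounding of $D_i$ in $G$, for each $i$, then $\sum_i|f^i_e|>K/4$ on some edge $e$.*

*Proof.* Let $m=2^{K-1}$. Take $m$ paths, each with vertices at positions $0,1,\dots,2m-1$, and merge the vertices at position 0 into $r$. At every position that is an odd multiple of $2^i$, merge the vertices in consecutive blocks of $2^i$ paths. Each block becomes a demand of size $2^i$. Its own paths show that (1) holds.

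There are $(m/2^i)^2$ demands of size $2^i$. A walk can leave a block of $2^i$ paths only at a position divisible by $2^{i+1}$. So these demands are at least $2^{i+1}$ edges from each other, and at least $2^i$ edges from $r$.

The balls of radii $0,\dots,2^i-1$ about these demands therefore define edge-disjoint cuts. The flow $f^i$ carries a net amount $\pm2^{i-1}$ across each of them. Hence $\sum_e|f^i_e|\ge m^2/2$ for every $i$, while there are fewer than $2m^2$ edges. ∎

Next we show that the constant 26 cannot be replaced by 1. By Lemma 2, the obstacle in this example is the requirement on the probabilities.

**Proposition 2.** *There is an instance satisfying (1), with all sizes equal to 1, that has no redistribution of congestion at most 1.*

*Proof.* A *chain* is a path of edges of capacity $1/2$ whose $N$ interior vertices are demands of weight $1/N$. Take a cycle $a_1m_1b_1a_2m_2b_2a_3m_3b_3$ with edges of capacity $1/4$. For each $j$, add a chain from $a_j$ to $b_j$ and a chain from $m_j$ to $r$.

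A demand can send $1/2$ each way along its chain. Whatever reaches the cycle splits equally between the two directions, continues to the next vertex $m_j$, and follows its chain to $r$. This respects the capacities, so (1) holds.

Suppose that congestion 1 is possible for every $N$. Let $Y$ be the flow entering a chain, and let $k_i$ count those of its first $i$ demands that end with weight 1. The flow after them is $Y+i/N-k_i\in[-\frac12,\frac12]$. For $i<N$ this forces $k_i\in\{0,1\}$. Since $\mathbf E[k_i]=i/N$,

$$\mathbf{Pr}[Y>\tfrac12-\tfrac iN]\le\tfrac iN\le\mathbf{Pr}[Y\ge\tfrac12-\tfrac iN].$$

With probability at least $1-2/N$ we also have $k_N=1$, so that the flow leaving the chain equals $Y$. Take a weak limit along a subsequence as $N\to\infty$. We obtain a random circulation in which each chain acts as one edge, with flow uniform on $[-\frac12,\frac12]$.

Let $g_j$, $X_j$ and $Y_j$ be the flows on $b_{j-1}a_j$, $a_jb_j$ and $m_jr$, with indices modulo 3. The edges $a_jm_j$ and $m_jb_j$ carry $g_j-X_j$ and $g_{j+1}-X_j$, and $Y_j=g_j-g_{j+1}$. Thus

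$$X_j+Y_j=g_j-(g_{j+1}-X_j),\qquad X_j-Y_j=g_{j+1}-(g_j-X_j),$$

and so

$$|X_j|+|Y_j|\le\tfrac14+\max\{|g_j|,|g_{j+1}|\}\le\tfrac12 .$$

The left side has expectation $1/2$, so almost surely the maximum is $1/4$ for every $j$. Then two of $g_1,g_2,g_3$ have absolute value $1/4$, and some $Y_j$ lies in $\{0,\pm\frac12\}$. This event has probability zero, a contradiction. ∎
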